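# SIMULATED ANNEALING WITH LOCAL CLOCKS AND ITS BALANCE EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study annealing on a finite set when the probability of accepting a move is read from the number of visits to the current state instead of from the elapsed time. Under a connectivity condition, for rules with a limiting profile on some scale, the visit counts almost surely obey the "modified" balance equations of Connors and Kumar. Among rules that accept all downhill moves, we determine all those which concentrate the process on the global minima of every weakly reversible landscape. They are exactly the rules whose cumulative acceptance functions solve Abel's functional equation asymptotically. For the Metropolis rule with $\epsilon(n)\downarrow0$, the criterion is $\log\epsilon(x\epsilon(x))\sim\log\epsilon(x)$.

We then let states of equal cost share a counter, so that only the histogram of the costs is stored. For rules built from log-convex exact solutions of Abel's equation, we find a threshold at triple exponential growth, sharp when the growth is regular. Below it sharing is harmless, and from it onward sharing can trap the process. One explicit rule visits each state $i$ on the order of $t^{\exp(\min W-W_i)}$ times on every weakly reversible landscape with costs $W$, whatever its depth.

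**Keywords:** Simulated Annealing, Balance Equations, Local Clocks, Abel's Equation.

## 1 INTRODUCTION

Let $\{x(t)\}$ move on a finite set, jumping from $i$ to $j$ with probability

$$c_{ij}\,a(V_{ij},T_i(t)).$$

Here $a$ is an acceptance rule and $T_i(t)$ is the *clock* consulted at state $i$. The chains of Connors and Kumar [1] have $a(v,n)=\epsilon(n)^v$ and the common clock $T_i(t)=t$. Their orders of recurrence balance across every cut, with negative flows truncated to $-\infty$. The truncated equations can have many solutions, and the true orders can depend on the constants $c_{ij}$. As an algebraic device, [1] also introduces untruncated "modified" equations, which have only one solution.

The balance comes from counting the crossings of a cut, and this count does not require the states to agree about the time. We therefore ask: *what becomes of the balance equations, and of annealing, when each state keeps its own time?* Let $N_i(t)$ be the number of visits to $i$, take $T_i=N_i$, and put $A_v(n)=\sum_{m\le n}a(v,m)$.

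(i) The truncation disappears. If the rule has a limiting profile on some scale, and the arcs visible on that scale connect the states, then the counts obey the modified equations (Theorem 1).

(ii) For annealing, where $V_{ij}=\max(0,W_j-W_i)$, a rule works on every weakly reversible landscape if and only if

$$\alpha(x)-\alpha(A_v(x))\longrightarrow v\qquad\text{for all }v$$

for some slowly increasing function $\alpha$ (Theorem 2). Neither monotonicity nor any other regularity of the rule is assumed.

(iii) For a Metropolis rule with $\epsilon(n)\downarrow 0$, this is a condition of Beurling slow variation (Theorem 3). Arbitrarily slow schedules can violate it.

(iv) For rules generated by a log-convex function $F=\alpha^{-1}$, states of equal cost may share a counter if $F$ grows more slowly than a triple exponential, in a precise local sense. They may not if it grows at least that fast (Theorem 4).

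### Background

Hajek [2] showed that, for a common schedule $\epsilon(t)\downarrow0$ and a weakly reversible landscape, annealing converges in probability to the minima exactly when $\sum_t\epsilon(t)^{d^*}=\infty$, where $d^*$ is the depth. A schedule that serves all depths thus satisfies $\epsilon(t)=t^{-o(1)}$ along a sequence of times. Along that sequence, the expected time spent away from the minimum is $t^{1-o(1)}$, even with two states. With local clocks this time can be made to grow arbitrarily slowly, almost surely (Remark 1). Trouvé [3] treated general exponents, while Borkar [4] and Niemiro and Pokarowski [5] developed the theory of recurrence orders further. All of this work uses a common clock.

Visit counts are familiar in learning. Singh et al. [6] use them to ensure that every action is tried infinitely often. Cesa-Bianchi et al. [7] repair Boltzmann exploration for bandits by giving each arm its own rate. The cost histogram drives the sampler of Wang and Landau [8], whose aim is to flatten it.

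The methods closest in effect to ours reduce barriers by a concave transformation of the cost: see Catoni [9], Wenzel and Hamacher [10], and Choi [11]. They use a reference level, such as the best cost seen so far. Our rules see only a cost difference and a count. We know of no earlier classification of such rules.

## 2 LOCAL CLOCKS AND THE MODIFIED BALANCE EQUATIONS

Let $X$ be finite with $|X|\ge2$, and let $c_{ij}\ge0$ with $\sum_jc_{ij}=1$. A pair $(i,j)$ with $i\ne j$ and $c_{ij}>0$ is an *arc*. We assume that the arcs make $X$ strongly connected, and that each carries an exponent $V_{ij}\in[0,\infty)$.

**Definition 1** *A* rule *is an array $a(v,n)\in[0,1]$, for $v\ge0$ and $n=1,2,\dots$, with $a(0,n)=1$. We put $A_v(n)=\sum_{m\le n}a(v,m)$ and interpolate linearly, with $A_v(0)=0$.*

Thus $A_v$ is continuous and nondecreasing, and $A_v(x)\le x$. Time starts at $t=1$ from an arbitrary state. Put

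$$N_i(t)=\#\{s\le t:x(s)=i\},\qquad N_{ij}(t)=\#\{s\le t:x(s)=i,\ x(s+1)=j\}.$$

A clock $T_i(t)$ is an integer determined by $x(1),\dots,x(t)$, and is positive when $x(t)=i$. Given the past, with $x(t)=i$, the process crosses the arc $(i,j)$ with probability $c_{ij}a(V_{ij},T_i(t))$. With the remaining probability it stays at $i$. The compensator of $N_{ij}$ is

$$C_{ij}(t)=c_{ij}\sum_{s\le t}I(x(s)=i)\,a(V_{ij},T_i(s)).$$

Until Section 5 we use *own clocks*, $T_i=N_i$, for which $C_{ij}=c_{ij}A_{V_{ij}}(N_i)$.

**Lemma 1** *For any clocks, any $B\subset X$ and all $t$,*

$$\Big|\sum_{i\in B,\,j\notin B}\big(N_{ij}(t)-N_{ji}(t)\big)\Big|\le1.\tag{1}$$

*There is a random variable $K\ge0$, with $\Pr(K>k)\le2|X|^2e^{-k}$, such that for all arcs and all $t$,*

$$\tfrac12C_{ij}(t)-K\le N_{ij}(t)\le2C_{ij}(t)+K.\tag{2}$$

**Proof:** Exits from $B$ and entries into $B$ alternate, which gives (1); this is the observation behind [1]. For $\xi=\pm1$, the process $\exp(\xi N_{ij}-(e^\xi-1)C_{ij})$ is a supermartingale started at $1$, because $1+p(e^\xi-1)\le\exp(p(e^\xi-1))$. It ever exceeds $e^k$ with probability at most $e^{-k}$. Since $e-1<2$ and $1-e^{-1}>\frac12$, a union bound gives (2). ■

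**Example 1** Take two states and $a(v,n)=n^{-v/\rho}$, with $V_{12},V_{21}<\rho$. Lemma 1 shows that $N_1^{1-V_{12}/\rho}$ and $N_2^{1-V_{21}/\rho}$ have the same order. This relation becomes additive only after *two* logarithms. So the right way to measure the counts depends on the rule. ■

**Definition 2** *A* scale *is a nondecreasing unbounded function $\alpha:[0,\infty)\to\mathbb R$ with $\alpha(2x)-\alpha(x)\to0$. The* profile *of a rule on this scale is*

$$\phi(v)=\lim_{x\to\infty}\big[\alpha(x)-\alpha(A_v(x))\big]\in[0,\infty],$$

*when the limit exists.*

Only the values of $\alpha$ at large arguments matter.

Let $U_{ij}\in[0,\infty]$, and suppose that the pairs with $U_{ij}<\infty$ make $X$ strongly connected. The modified balance equations are

$$\max_{i\in B,\,j\notin B}(\lambda_i-U_{ij})=\max_{i\in B,\,j\notin B}(\lambda_j-U_{ji})\quad(\emptyset\ne B\subsetneq X),\qquad\max_i\lambda_i=0.\tag{3}$$

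They have exactly one solution in $\mathbb R^X$ [1, Theorem 3].

**Theorem 1 (Balance Without Truncation)** *Use own clocks. Suppose that $U_{ij}:=\phi(V_{ij})$ exists for every arc, and that the arcs with $U_{ij}<\infty$ make $X$ strongly connected. Put $U_{ij}=\infty$ off the arcs, and let $\lambda$ solve (3). Then*

$$\alpha(N_i(t))-\alpha(t)\to\lambda_i\qquad\text{almost surely.}$$

*If $\alpha(x)-\alpha(\log x)\to\infty$, then also $\alpha(EN_i(t))-\alpha(t)\to\lambda_i$.*

**Proof:** Take any sequence of times $t\to\infty$, and for each of them a sample path, such that $\alpha(K)-\alpha(t)\to-\infty$. We claim that $\alpha(N_i(t))-\alpha(t)\to\lambda_i$ along this sequence.

For a quantity $z\ge0$, write $[z]=\lim(\alpha(z)-\alpha(t))$, allowing the value $-\infty$. After passing to a subsequence, all the limits used below exist. By the definition of a scale,

$$[\kappa z]=[z]\ \text{ for constant }\kappa>0,\qquad[z+z']=\max([z],[z']),\qquad[1]=[K]=-\infty.$$

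Put $\mu_i=[N_i]$. Some $N_i$ is at least $t/|X|$, so $\max_i\mu_i=0$. Also $[C_{ij}]=\mu_i-U_{ij}$. This follows from Definition 2 when $\mu_i$ is finite, and from $C_{ij}\le N_i$ otherwise. By (2), $[N_{ij}]=\mu_i-U_{ij}$, and then (1) shows that $\mu$ satisfies (3).

If $B=\{i:\mu_i>-\infty\}$ were a proper subset of $X$, the left side of (3) would be finite and the right side would be $-\infty$. Hence $\mu$ is real, and $\mu=\lambda$. This proves the claim.

Using one fixed path with $K<\infty$ gives the first assertion. Under the extra hypothesis, the claim shows that the convergence is uniform on the events $\{K\le2\log t\}$. Their complements have probability $O(t^{-2})$, and $N_i(t)\le t$. The second assertion follows. ■

**Corollary 1 (Multiplicative Order Balance)** *Let $a(v,n)=n^{-v/\rho}$ with own clocks, and suppose that the arcs with $V_{ij}<\rho$ make $X$ strongly connected. Then the recurrence orders*

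$$\beta_i=\sup\Big\{c\ge0:\sum_tt^{-c/\rho}\Pr(x(t)=i)=\infty\Big\}$$

*are the unique positive solution of*

$$\max_{i\in B,\,j\notin B}\beta_i\Big(1-\frac{V_{ij}}\rho\Big)^+=\max_{i\in B,\,j\notin B}\beta_j\Big(1-\frac{V_{ji}}\rho\Big)^+,\qquad\max_i\beta_i=\rho,$$

*where the first two maxima run over arcs. Moreover $N_i(t)=t^{\beta_i/\rho+o(1)}$ almost surely.*

**Proof:** On the scale $\log\log x$, the profile is $-\log(1-v/\rho)$ for $v<\rho$ and $\infty$ otherwise. By Theorem 1, both $N_i(t)$ and $EN_i(t)$ equal $t^{\exp(\lambda_i)+o(1)}$. Summation by parts gives $\beta_i=\rho e^{\lambda_i}$. Now exponentiate (3). ■

These orders depend on the $c_{ij}$ only through the set of arcs. However, they need not favor the state of least cost.

**Example 2** Consider a path of four states with costs $0,2,4,1$, and let $V_{ij}=(W_j-W_i)^+$ and $\rho=7/2$. The depth is $3$, so annealing with the common clock converges to state 1. With own clocks, Corollary 1 gives

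$$\beta_2=\tfrac37\beta_1,\qquad\beta_3=\tfrac37\beta_2=\tfrac17\beta_4.$$

Hence $\beta_4=\frac97\beta_1$. The process concentrates on the wrong minimum, and $N_1(t)=t^{7/9+o(1)}$. ■

## 3 WEAK REVERSIBILITY AND ABEL'S EQUATION

From now on $V_{ij}=(W_j-W_i)^+$ for a cost function $W$, whose set of minimizers is $M$. We call $(X,c,W)$ a *landscape* if it is weakly reversible in Hajek's sense: for every $H$, whenever a path within $\{W\le H\}$ leads from $i$ to $j$, another leads from $j$ to $i$. The *height* of an arc is $\max(W_i,W_j)=W_i+V_{ij}$.

**Lemma 2** *In a landscape, the lowest arc leaving a proper nonempty set $B$ and the lowest arc entering it have the same height.*

**Proof:** If $(i,j)$ crosses the cut at height $H$, a return path within $\{W\le H\}$ crosses it in the opposite direction at height at most $H$. ■

**Definition 3** *A rule is* consistent *if $t^{-1}\sum_{i\notin M}N_i(t)\to0$ almost surely, for every landscape and every initial state.*

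**Theorem 2 (Classification of Consistent Rules)** *With own clocks, the following are equivalent.*

1. *The rule is consistent.*
2. *We have $t^{-1}\sum_{i\notin M}N_i(t)\to0$ in probability, from every initial state, on every landscape whose graph is a path with arcs in both directions.*
3. *There is a scale $\alpha$ such that*
$$\alpha(x)-\alpha(A_v(x))\to v\qquad\text{for every }v\ge0.\tag{4}$$

*When (4) holds, then on every landscape, almost surely,*

$$\alpha(N_i(t))+W_i-\alpha(t)\to\min W\qquad\text{for all }i.\tag{5}$$

Relation (5) is the counterpart of the Potential Theorem of [1]. Here it holds with a single constant on the whole state space.

**Proof:** Assume 3). Then $U=V$ in Theorem 1, and by Lemma 2 the solution of (3) is $\lambda_i=\min W-W_i$. This gives (5). Since $\alpha(\delta t)-\alpha(t)\to0$ for each $\delta>0$, it follows that $N_i(t)=o(t)$ for $i\notin M$. Thus 3) implies 1), which clearly implies 2).

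We now assume 2) and construct $\alpha$. The construction follows the idea of Hölder's embedding of an Archimedean ordered group in the reals.

*Step 1: $A_v$ is unbounded.* Let $v>0$. Take a path with costs $0,v,-1$ and $c_{12}=\frac12$, and start at the first state. The process stays there forever with probability $\prod_n(1-a(v,n)/2)$. This must vanish, so $A_v$ is unbounded. By (2), a state visited infinitely often then uses each of its arcs infinitely often. Hence all $N_i\to\infty$ almost surely, on every landscape.

*Step 2: one edge.* Let $i,j$ be neighbors on a path, with $W_j=W_i+v$ and $v>0$. By (1), $|N_{ij}-N_{ji}|\le1$. Also $C_{ij}=c_{ij}A_v(N_i)$ and $C_{ji}=c_{ji}N_j$. So (2) gives, almost surely for all large $t$,

$$N_j\ge A_v(N_i)\ \text{ if }c_{ij}=8c_{ji},\qquad N_j\le A_v(N_i)\ \text{ if }c_{ji}=8c_{ij}.\tag{6}$$

We can impose either alternative on each edge separately, using the values $\frac12$ and $\frac1{16}$ and putting the remaining mass on $c_{ii}$.

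Apply the first alternative to two states with costs $0,v$, at time $t=\lceil2x\rceil$. For each $\delta>0$, with probability tending to one we have $N_1\ge x$ and $A_v(N_1)\le N_2\le\delta x$. Therefore $A_v(x)=o(x)$.

*Step 3: comparing words.* For a word $u=(u_1,\dots,u_p)$ of positive numbers, write $|u|=\sum u_k$ and $A_u=A_{u_p}\circ\dots\circ A_{u_1}$. We claim that

$$|u|>|w|\quad\Longrightarrow\quad A_u(x)\le A_w(x)\ \text{ for all large }x.\tag{7}$$

Build a path with a single peak $z$. The climb to $z$ from the left end $l$ has steps $u$, and the climb from the right end $r$ has steps $w$. Then $M=\{l\}$. Use the first alternative of (6) on the left and the second on the right. Almost surely, for all large $t$,

$$A_u(N_l)\le N_z\le A_w(N_r).$$

At time $\lceil2x\rceil$ we also have $N_r\le x\le N_l$ with probability tending to one. This proves (7).

*Step 4: the scale.* Choose numbers $1\le z_1<z_2<\dots$ so that two things hold for $x\ge z_k$. First, $A_{2^{-k}}(x)\le x/2$. Second, the inequality in (7) holds for the finitely many pairs of words whose letters are multiples of $2^{-k}$ and whose sums are at most $k$.

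Starting from $x_0=z_1$, we construct $x_1,x_2,\dots$ in stages $k=1,2,\dots$. During stage $k$, choose $x_m$ with

$$A_{2^{-k}}(x_m)=x_{m-1},$$

and put $k(m)=k$. Such a point exists by Step 1 and continuity. It satisfies $x_m\ge x_{m-1}\ge z_k$, and hence $x_m\ge2x_{m-1}$. End the stage once it has had at least $2^k$ steps and $x_m\ge z_{k+1}$.

Define $\alpha=\sum_{l=1}^m2^{-k(l)}$ on $[x_m,x_{m+1})$, and $\alpha=0$ below $x_1$. This function is unbounded and its jumps tend to zero. Since $x_m\ge2x_{m-1}$, it is a scale.

Fix a dyadic $v>0$ and let $m$ be large. For $l<m$, the word $(2^{-k(m)},\dots,2^{-k(l+1)})$ maps $x_m$ to $x_l$ and has sum $\alpha(x_m)-\alpha(x_l)$. Let $l$ be the largest index for which this sum exceeds $v$, and let $l'$ be the smallest for which it is less than $v$. Both sums tend to $v$. Since $x_m\ge z_{k(m)}$, we may compare these words with the one-letter word $v$, obtaining

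$$x_l\le A_v(x_m)\le x_{l'}.$$

So (4) holds along $\{x_m\}$, and by monotonicity it holds for all $x$. Finally, (7) for one-letter words extends (4) from dyadic $v$ to all $v$. ■

Exact solutions of Abel's equation supply many consistent rules.

**Definition 4** *A* generator *is a continuously differentiable bijection $F:\mathbb R\to(0,\infty)$ such that $F'>0$, $\log F'$ is convex, and $b:=F'/F$ tends to $\infty$ at $+\infty$. With $\alpha=F^{-1}$, the* generated rule *is*

$$a(v,n)=f_v(n)-f_v(n-1),\qquad f_v(x)=F(\alpha(x)-v),\quad f_v(0)=0.$$

**Lemma 3** *The function $b$ is nondecreasing. The generated rule is nonincreasing in $n$, lies in $(0,1)$ for $v>0$, and satisfies (4). Moreover,*

$$a(v,n)\ge\frac{F(s-v)}{F(s)}\cdot\frac{b(s-v)}{b(s)}\ \text{ if }n\le F(s),\qquad a(v,n)\le\frac{F(s-v)}{F(s)}\ \text{ if }n\ge F(s).\tag{8}$$

**Proof:** The convex function $\log F'$ is strictly increasing, since $F'$ is integrable at $-\infty$. So for $v>0$ the ratio $f_v'(F(s))=F'(s-v)/F'(s)$ lies in $(0,1)$, and it is nonincreasing in $s$. Its integral over $v>0$ is $1/b(s)$, so $b$ is nondecreasing.

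The function $f_v$ is concave, whence $f_v'(n)\le a(v,n)\le f_v(n)/n$. Both bounds are nonincreasing in $n$, and (8) follows. Finally, $\alpha(2x)-\alpha(x)\le\log2/b(\alpha(x))\to0$ and $|A_v-f_v|\le1$, which give (4). ■

**Remark 1** Let $R$ be any nondecreasing unbounded function. Take $\log F'$ piecewise linear with knots $s_k=\sum_{m\le k}1/m$. Let its slopes increase to infinity so quickly that $R(F(s_{k+1}))\ge F(s_k)$. Then $f_v(t)\le R(t)$ eventually, for every $v>0$. By (5), this single rule spends at most $R(t)$ steps outside $M$ for all large $t$, almost surely, on every landscape. ■

## 4 THE METROPOLIS RULE

Let $\epsilon(n)\in(0,1]$ be nonincreasing with limit $0$, and put $\epsilon(x)=\epsilon(\lceil x\rceil)$.

**Theorem 3 (Necessary and Sufficient Condition on the Schedule)** *With own clocks, the rule $a(v,n)=\epsilon(n)^v$ is consistent if and only if*

$$\lim_{x\to\infty}\frac{\log\epsilon(x\epsilon(x))}{\log\epsilon(x)}=1.\tag{9}$$

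**Proof:** Put $\theta(u)=-\log\epsilon(e^u)$. This function is nonnegative, nondecreasing and left continuous, and it tends to infinity. Condition (9) says that $\theta(u-\theta(u))\sim\theta(u)$, a one-sided form of Beurling slow variation [12, Section 2.11]. Note that $A_v(x)=\int_0^x\epsilon(y)^v\,dy$.

*Sufficiency.* Condition (9) forces $u-\theta(u)\to\infty$. By iteration, $\theta(u-\kappa\theta(u))\sim\theta(u)$ for every $\kappa>0$. Splitting the integral at $y=e^{u-v\theta(u)}$ gives

$$e^{u-v\theta(u)}\le A_v(e^u)\le e^{u-v\theta(u)}+e^{u-v\theta(u-v\theta(u))}.$$

Thus $\log A_v(e^u)=u-(v+o(1))\theta(u)$. The function $\alpha(e^u)=\int_0^u dw/(1+\theta(w))$ is unbounded, because $\theta(u)\le u$ eventually. It is therefore a scale, and it satisfies (4).

*Necessity.* Let $\alpha$ satisfy (4), and put $\tilde\alpha(u)=\alpha(e^u)$. Define

$$L_v(u)=\max_{w\le u}\,(w-v\theta(w)).$$

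The maximum is attained by upper semicontinuity, and $L_v$ is $1$-Lipschitz. For $0<\eta<v$ there is a constant $\kappa_\eta$ with

$$L_v(u)\le\log A_v(e^u)\le L_{v-\eta}(u)+\kappa_\eta.$$

The first inequality follows from the monotonicity of $\epsilon$. For the second, every $y\le e^u$ with $k\le\theta(\log y)<k+1$ satisfies $\log y\le L_{v-\eta}(u)+(v-\eta)(k+1)$. Such $y$ contribute at most $e^{L_{v-\eta}(u)+v-\eta k}$ to the integral, and we sum over $k\ge0$. Letting $\eta\downarrow0$, we deduce from (4) that $L_v(u)\to\infty$ and

$$\tilde\alpha(u)-\tilde\alpha(L_v(u))\to v.\tag{10}$$

Call $r$ a *record* if $L_3(r)=r-3\theta(r)$. The records form a closed set that is unbounded above. At a record, $L_v(r)=r-v\theta(r)$ for all $v\in[0,3]$, since $\theta$ is nondecreasing. Hence, as $r\to\infty$ through records,

$$\tilde\alpha(r)-\tilde\alpha(r-v\theta(r))\to v.$$

By monotonicity in $v$, this convergence is uniform on $[0,3]$.

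Suppose that $w\le r$ and $w-\theta(w)\ge r-3\theta(r)$. Then $w\to\infty$ with $r$. Since $L_1(w)\ge w-\theta(w)$, (10) gives

$$1-o(1)\le\tilde\alpha(w)-\tilde\alpha(w-\theta(w))=\frac{\theta(w)}{\theta(r)}+o(1).$$

We have shown that, as $r\to\infty$ through records,

$$w\le r\ \text{ and }\ w-\theta(w)\ge r-3\theta(r)\quad\Longrightarrow\quad\theta(w)\sim\theta(r).\tag{11}$$

Given a large $u$, let $r'\le u\le r$ be the nearest records. The function $L_3$ is constant on $[r',r]$, so $r'-3\theta(r')=r-3\theta(r)$. Applying (11) to $w=r'$ gives $\theta(r')\sim\theta(u)\sim\theta(r)$. Consequently

$$r-u\le3(\theta(r)-\theta(r'))=o(\theta(r)).$$

Now $w=u-\theta(u)$ satisfies $w-\theta(w)\ge u-2\theta(u)\ge r-3\theta(r)$ for large $u$. A second use of (11) proves (9). ■

**Example 3** The schedule $\exp(-\sqrt{\log n})$ satisfies (9), while no schedule $n^{-1/\rho}$ does. Next let $\epsilon(n)=2^{-2^k}$ for $n_k<n\le n_{k+1}$. At $x=n_k+1$ the ratio in (9) is at most $\frac12$, so this schedule is inconsistent however fast the $n_k$ grow. Yet when they grow fast enough, it meets Hajek's condition for every depth. ■

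## 5 SHARED CLOCKS AND THE COST HISTOGRAM

Own clocks need one counter per state. We now consider clocks that can be computed from the past costs alone. Put

$$Z_i(t)=\sum_{k:\,W_k\ge W_i}N_k(t).$$

**Definition 5** *Clocks are* admissible *if $N_i(t)\le T_i(t)\le Z_i(t)$ for all $i$ and $t$. The* level clocks *are $T_i=\sum_{k:\,W_k=W_i}N_k$.*

Own clocks, level clocks and the clocks $Z_i$ are all admissible. Sharing creates a new difficulty: a rarely visited state can be frozen by visits made elsewhere.

**Theorem 4 (The Threshold for Sharing)** *Consider the rule generated by $F$, and let $b=F'/F$.*

1. *Suppose that $\log b(s+1)/\log b(s)\to1$. Then (5) holds almost surely, for every landscape and all admissible clocks. If moreover $b(s+1)/b(s)$ is bounded, there is a nonrandom $\kappa$, depending on $F$ and the landscape, such that almost surely for all large $t$,*
$$\kappa^{-1}\le\frac{N_i(t)}{f_{W_i-\min W}(t)}\le\kappa.$$

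2. *Suppose that $\liminf\log b(s+1)/\log b(s)>1$. Then there is a landscape on a path of six states, and an initial state, for which the process with level clocks has positive probability of never visiting $M$.*

*In particular, when the ratio of logarithms has a limit, the rule is consistent with level clocks if and only if that limit is $1$.*

**Proof:** Since the rule is nonincreasing in $n$, admissible clocks satisfy

$$c_{ij}N_i\,a(V_{ij},Z_i)\le C_{ij}\le c_{ij}f_{V_{ij}}(N_i)\tag{12}$$

at any time at which $N_i\ge1$.

*Part 1.* Normalize $\min W=0$ and put $D=\max W$. Fix a sample path with $K<\infty$ and a large time $t$. With $\alpha(0)=-\infty$, define

$$s=\max_i\,(\alpha(Z_i)+W_i),\qquad n_w=F(s-w),\qquad b_0=b(s-D-1),\qquad q=b(s)/b_0.$$

Taking $i\in M$ shows that $s\ge\alpha(t)$, so $s\to\infty$. By construction,

$$N_i\le Z_i\le n_{W_i}\qquad\text{for all }i.$$

The hypothesis gives $q^p=o(b_0)$ for every fixed $p$. On $[s-D-1,s]$ the slope of $\log F$ lies between $b_0$ and $qb_0$. In particular $\log n_D\ge b_0$ for large $t$.

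We construct sets $B_1\subset B_2\subset\dots\subset B_{|X|}=X$, with $|B_p|=p$, such that

$$N_i\ge e^{-\delta_p}n_{W_i}\qquad\text{for }i\in B_p.\tag{13}$$

Here $\delta_1=\log|X|$ and $\delta_{p+1}=q(\delta_p+\log q+\kappa_0)$, where $\kappa_0=\log(8|X|^2/c_{\min})$ and $c_{\min}$ is the least $c_{ij}$ on an arc. Note that $\delta_p=O(q^p)=o(b_0)$.

If $i$ attains the maximum defining $s$, then $Z_i=n_{W_i}$. So some $k$ with $W_k\ge W_i$ has $N_k\ge n_{W_i}/|X|\ge n_{W_k}/|X|$. Take $B_1=\{k\}$.

Given $B_p\neq X$, let $(i,j)$ be a lowest arc leaving it, with height $H$. By (12), (8) and (13),

$$C_{ij}\ge c_{ij}\,e^{-\delta_p}n_{W_i}\cdot\frac{n_H}{q\,n_{W_i}}=\frac{c_{ij}e^{-\delta_p}n_H}{q}.$$

This tends to infinity, so the additive errors in Lemma 1 can be absorbed. Hence some arc $(k,l)$ entering $B_p$ has $C_{kl}\ge C_{ij}/(8|X|^2)$. Its height $H'$ is at least $H$, by Lemma 2. Put $\delta'=\delta_p+\log q+\kappa_0$. The upper bound in (12) yields

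$$f_{V_{kl}}(N_k)\ge e^{-\delta'}n_H\ge e^{-\delta'}n_{H'}.$$

Write $N_k=F(s-W_k-\eta)$ with $\eta\ge0$. The last display says that $F(s-H'-\eta)\ge e^{-\delta'}F(s-H')$, so $b_0\min(\eta,1)\le\delta'$. Since $\delta'=o(b_0)$, we get $\eta\le\delta'/b_0$. Therefore

$$N_k\ge e^{-qb_0\eta}\,n_{W_k}\ge e^{-q\delta'}n_{W_k},$$

and $B_{p+1}=B_p\cup\{k\}$ satisfies (13).

With $\delta=\delta_{|X|}$, we now have $e^{-\delta}n_{W_i}\le N_i\le n_{W_i}$ for all $i$. Taking $i\in M$, we also have $e^{-\delta}n_0\le t\le n_0$. The slope bound then shows that both $s-W_i-\alpha(N_i)$ and $s-\alpha(t)$ lie in $[0,\delta/b_0]$. This proves (5). It also gives

$$|\log N_i-\log f_{W_i}(t)|\le q\delta.$$

The right side is bounded by a nonrandom constant when $b(s+1)/b(s)$ is bounded.

*Part 2.* The hypothesis makes $\log b$ grow at least exponentially. It also provides an integer $h\ge2$ with $b(\sigma-h)\le b(\sigma-1)^{1/4}$ for all large $\sigma$. Take the path $1,\dots,6$ with costs

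$$W=(1,\ 1+h,\ 0,\ 1,\ 1+h,\ -1).$$

Let $c_{12}=2^{-7}$, let $c_{ij}=\frac12$ on all other arcs, and start at state 3.

Consider first the auxiliary process on $\{1,2,3,4\}$ in which the move $4\to5$ is replaced by staying at 4. Its clocks include $T_3=N_3$ and $T_1=T_4=N_1+N_4$. We show that almost surely

$$\sum_tI(x(t)=4)\,a(h,T_4(t))<\infty.\tag{14}$$

Write $N_3=F(\sigma)$. Apply Lemma 1 to each of the three edges, using $C_{12}\le c_{12}f_h(N_1)$ from (12). Up to bounded additive errors, we obtain

$$N_4\le4F(\sigma-1),\qquad N_2\ge\tfrac14F(\sigma-1-h),\qquad f_h(N_1)\ge16N_2.$$

If $N_4$ stays bounded, (14) is trivial. Otherwise $\sigma\to\infty$, and eventually

$$N_4\le5F(\sigma-1),\qquad f_h(N_1)\ge3F(\sigma-1-h).$$

Put $g=b(\sigma-1)$ and $\eta=g^{-1/4}$. Since $\eta\,b(\sigma-h)\le1<\log3$, the second inequality gives $f_h(N_1)\ge F(\sigma-1-h+\eta)$. Therefore

$$T_4\ge N_1\ge F(\sigma-1+\eta)\ge e^{g^{3/4}}F(\sigma-1).$$

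Thus a constant factor at the top of the barrier has made the clock of state 4 far larger than its own count.

Because $\sigma=o(g^{1/4})$, for large $\sigma$ we have

$$\log F(\sigma-h)\le\log F(0)+\sigma g^{1/4}\le g^{1/2},\qquad\log F(\sigma-1)\le g^2.$$

By (8), with $y=F(\sigma-1)\ge N_4/5$,

$$a(h,T_4)\le\frac{F(\sigma-1-h+\eta)}{F(\sigma-1+\eta)}\le\frac{\exp(g^{1/2}-g^{3/4})}{y}\le\frac1{y\log^2y}.$$

The $n$th visit to state 4 therefore contributes $O(1/(n\log^2n))$, which proves (14).

On paths that avoid state 5, the two processes differ only in the probability of staying at 4. This is $\frac12(1-a(h,T_4))$ for the true process and $\frac12$ for the auxiliary one. Hence the true process avoids 5 forever with probability

$$E_{\rm aux}\prod_{t:\,x(t)=x(t+1)=4}\big(1-a(h,T_4(t))\big).$$

This is positive by (14) and Lemma 3. On that event the minimizer 6 is never visited. ■

**Example 4** For $F_1(s)=\exp(e^s)-1$ we have $b(s)\sim e^s$, and the rule is

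$$a(v,n)=(n+1)^{e^{-v}}-n^{e^{-v}}.$$

With any admissible clocks, on every landscape, $N_i(t)$ is eventually within a constant factor of $t^{\exp(\min W-W_i)}$. The occupation frequencies are thus comparable to Gibbs weights, at inverse temperature $\log t$, for the cost $1-e^{-(W_i-\min W)}$. This is the transformation of [10], reached here without reference to any estimate of $\min W$.

For the generator with $\log F'(s)=s+\exp(\max(s,0)^2)$, we have $\log F(s)\sim e^{s^2}$ and $\log b(s)\sim s^2$. Part 1 applies, and the time spent outside $M$ is $t^{o(1)}$ on every landscape.

For the triple exponential $F_2(s)=\exp(F_1(s))-1$, we have $\log b(s)\sim e^s$. Its rule is consistent with own clocks, but not with level clocks. ■

## 6 Conclusions

When each state keeps its own time, the modified balance equations describe the process itself, under the hypotheses of Theorem 1. The depth of the landscape then plays no part in consistency. What matters is that two consecutive climbs have asymptotically the effect of one climb of the same total height, and this is the content of Abel's equation. For generated rules of regular growth, the counters can be merged into a cost histogram exactly when the growth is below the triple exponential threshold.

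These results concern occupation counts in the limit. They give no useful finite-time bound, and we have not claimed that $\Pr(x(t)\in M)$ itself converges. Theorem 4 leaves open the generators whose ratio $\log b(s+1)/\log b(s)$ has lower limit $1$ without converging. A classification of all rules that are consistent with level clocks also remains open.
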